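# On the Hausdorff dimension of the boundary of the attainable set

Claude

*Autonomous unpublished manuscript*

**Abstract.** The attainable set from a single point of a polynomial control system can have a fractal boundary. For every $n\ge17$ and $\kappa<n-\frac1{n-15}$ we construct bracket generating polynomial vector fields $f,g$ on $\mathbb R^n$ with the following property: for all $t\in(0,1]$, the set reached from the origin at time $t$ by $\dot x=f(x)+ug(x)$, $|u|\le1$, has a boundary of Hausdorff dimension at least $\kappa$. The same holds for the corresponding sub-Finsler spheres. The exponent is close to sharp. For finitely many smooth bracket generating fields, the set attainable within time $t>0$ from any initial set has negligible boundary, of dimension at most $n-\frac1{n-1}$ for almost every $t$.

## 1. Introduction

The theorems of Rashevsky–Chow and Krener [3, 11] describe the interior of an attainable set, but they do not measure its boundary. Given vector fields $X_1,\dots,X_m$ and a set $S\subset\mathbb R^n$, let $S^t$ be the set of points reached at time $t$ by
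$$\dot x=\sum_i u_i(t)X_i(x),\qquad u_i\ge0,\quad \sum_iu_i\le1,\qquad x(0)\in S, \tag{1.1}$$
and let $S^\infty=\bigcup_tS^t$. For $m=1$ this is the evoluted set of Boarotto, Caravenna, Rossi and Vittone [6]. They gave conditions on $S$ under which $\partial(S^t)$ is Lebesgue negligible, and examples in which it is not. In their finite time example, the large boundary comes from an irregular initial set. With several vector fields, another question arises.

*Can the dynamics alone create a large boundary, when the initial set is a point and the vector fields are polynomial?*

One might expect such a boundary to consist of countably many pieces of hypersurface. Our main result shows that it can have almost full dimension, even for a scalar input and arbitrarily small times. Throughout, $\dim_H$ is the Euclidean Hausdorff dimension.

**Theorem 1.** *Let $n\ge17$ and $\kappa<n-\frac1{n-15}$. There are complete polynomial vector fields $f,g$ on $\mathbb R^n$, linearly independent and bracket generating at every point, and generating a nilpotent Lie algebra, with the following property. For every $t\in(0,1]$, each of these sets has Hausdorff dimension at least $\kappa$:*

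1. *the boundary of the set reached from $0$ at time $t$ by $\dot x=f(x)+ug(x)$, $|u|\le1$;*
2. *the boundary of $\{0\}^t$, for the system (1.1) with fields $f+g$ and $f-g$;*
3. *the sphere of centre $0$ and radius $t$ for the sub-Finsler distance, defined as the minimum time for $\dot x=u_0f(x)+u_1g(x)$, $|u_0|,|u_1|\le1$.*

When $\kappa>n-1$, these sets are not countably $(n-1)$-rectifiable. A complementary and much simpler result shows that little more can happen.

**Theorem 2.** *Let $X_1,\dots,X_m$ be smooth bracket generating vector fields on $\mathbb R^n$, $n\ge2$, and let $S$ be any set. Then $\mathscr L^n(\partial(S^t))=0$ for every $t\in(0,\infty]$. Moreover, $\dim_H\partial(S^t)\le n-\frac1{n-1}$ for $t=\infty$ and for almost every $t>0$.*

**Remark.** For $n\ge17$, consider the infimum of the codimensions that the boundary can have throughout an interval of times. By the two theorems it lies between $\frac1{n-1}$ and $\frac1{n-15}$. Asymptotically, a point and two polynomial fields are therefore as bad as an arbitrary set and arbitrary smooth bracket generating fields.

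We know of no earlier smooth system whose attainable set from a point has a boundary of Hausdorff dimension larger than $n-1$. The closest results, and the ideas we borrow, are the following.

- Under suitable hypotheses, attainable sets and spheres are subanalytic [2], have the interior sphere property [8], or are Lipschitz [19]. Spheres in free sub-Finsler Carnot groups of step two are rectifiable [13]. The same is conjectured for all Carnot groups [13, Conjecture 1.4]; see also [7].
- Subanalyticity can fail [1, 16], and an optimal synthesis can contain a Cantor set of chaotic trajectories [21]. These examples do not give a boundary of dimension above $n-1$.
- Carnot groups contain sets that are intrinsically regular but fractal in the Euclidean sense [4, 10, 17]. Lemma 3 below is a variant of the generic self-similar sets of [4], and uses Falconer's energy method [9].
- Encoding digits in infinitely many choices along a trajectory follows Kupka's counterexample to Sard's theorem [12]. It was realized in endpoint maps in [15], see also [20], using non-analytic coefficients. Here the fields must be polynomial and the trajectories must be optimal. The counting mechanism that achieves both is the new ingredient.
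- Theorem 2 rests on an interior cone property, as in [5]. A similar dimension bound for homogeneous spheres is in [14].

Section 2 fixes notation and constructs a fractal set in a nilpotent group. Section 3 defines the control systems. Section 4 contains the proofs of the theorems and two corollaries.

## 2. Definitions and preliminary results

The symbols $|\cdot|$ and $\operatorname{dist}$ are Euclidean, and $x^\pm$ are the positive and negative parts of a number $x$.

A polynomial vector field is *triangular* if the coefficient of each $\partial_{x_j}$ depends only on $x_1,\dots,x_{j-1}$. Such a field is complete. Finitely many triangular fields generate a finite dimensional nilpotent Lie algebra, because they lower the weighted degree once the variables are given rapidly increasing weights.

Fix $k\ge2$. Let $\mathbb G$ be the filiform group of step $k$. Its Lie algebra has a basis $E_0,\dots,E_k$ whose only nonzero brackets are $[E_0,E_i]=E_{i+1}$, $1\le i<k$. In exponential coordinates $\mathbb G=\mathbb R^{k+1}$, the identity is $0$, and the dilations $\delta_c$ have weights $1,1,2,\dots,k$, with sum $\mathcal Q$. Let $d_{\mathbb G}$ be the left-invariant Carnot–Carathéodory distance defined by $E_0,E_1$.

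Set $\mathbb H=\mathbb G\times\mathbb R$, with points $z=(y,r)$, where $r$ has weight one. Its distance is $d(z,z')=d_{\mathbb G}(y,y')+|r-r'|$. For $v\in\mathbb R^3$ put $Y(v)=v_1E_0+v_2E_1+v_3\partial_r$. The *lift* of a control $v(\cdot)$ is the solution of $\dot z=Y(v)(z)$ starting at $0$. We use the following standard facts.

- On bounded sets, $C^{-1}|z-z'|\le d(z,z')\le C|z-z'|^{1/k}$.
- A lift satisfies $d(z(t),z(t'))\le2\int_t^{t'}|v|$.
- The lifts of controls $v,\tilde v$ in a bounded subset of $L^1$ satisfy $|z-\tilde z|\le C\|v-\tilde v\|_{L^1}$.
- Let $\Gamma$ be the lift of $\gamma'$, for a smooth $\gamma:\mathbb R\to\mathbb R^3$, let $\beta$ be a Lipschitz function and let $c>0$. On $[t_1,t_2]$, the control $c\frac d{dt}\gamma(\beta(t))$ multiplies $z$ on the right by $\delta_c\big(\Gamma(\beta(t_1))^{-1}\Gamma(\beta(t_2))\big)$.

**Lemma 3.** *Let $N\ge1$ and $\kappa'<k+2-\frac1k$. For every large integer $M$, with $\rho=2^{-M}$, there are an integer $D$ and a polynomial curve $\gamma:\mathbb R\to\mathbb R^3$ with the following properties.*

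1. *The first two components of $\gamma'$ are linearly independent, and $\gamma'$ has zeros of order at least $N$ at $0,1,\dots,D$. The lift $\Gamma$ of $\gamma'$ satisfies $\Gamma(0)=\Gamma(1)=0$.*
2. *The compact set*
$$K=\big\{\Gamma(\omega_0)\,\delta_\rho\Gamma(\omega_1)\,\delta_{\rho^2}\Gamma(\omega_2)\cdots:\ \omega_j\in\{1,\dots,D\}\big\}$$
*satisfies $|r-r'|\le d_{\mathbb G}(y,y')$ for all $(y,r),(y',r')\in K$.*
3. *$\dim_HK\ge\kappa'$.*

*Proof.* We may assume $\kappa'>1$ and $\rho\le\frac14$. Fix $0<\varepsilon<k+2-\frac1k-\kappa'$. Take a maximal $11\rho$-separated subset of the open unit ball of $\mathbb G$, containing $0$. It has $D\ge(11\rho)^{-\mathcal Q}$ points, so $D\ge\rho^{\varepsilon-\mathcal Q}$ for large $M$.

Visit these points at times $1,\dots,D$ by a horizontal curve starting at $0$. Approximate its control in $L^1$ by a polynomial one with independent components. The new curve visits $10\rho$-separated points $y_1=0,y_2,\dots,y_D$ of the unit ball.

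Set $r_1=0$ and choose $r_2,\dots,r_D$ independently and uniformly in $[0,\rho/2]$. Add to the curve a polynomial $r$-component interpolating these values. Then precompose with a polynomial that sends $0$ to $1$, fixes $1,\dots,D$, and whose derivative vanishes to order $N$ at $0,\dots,D$. This gives (1), with $\Gamma(i)=(y_i,r_i)$ for $i\ge1$.

Write the points of $K$ as $z_\omega=(y_\omega,r_\omega)$. All $y_\omega$ are within distance $2$ of $0$. If $\omega,\omega'$ first differ at index $j$, it follows that
$$|r_\omega-r_{\omega'}|\le\rho^{j+1}\le d_{\mathbb G}(y_\omega,y_{\omega'})\le4\rho^j. \tag{2.1}$$
This proves (2).

One of $\omega_j,\omega_j'$, say $i$, differs from $1$. The coefficient of $r_i$ in $r_\omega-r_{\omega'}$ has modulus at least $\rho^j/2$. So this difference has density at most $C\rho^{-j}$, and
$$\mathbb E\,|z_\omega-z_{\omega'}|^{-\kappa'}\le C\,d_{\mathbb G}(y_\omega,y_{\omega'})^{-1}|y_\omega-y_{\omega'}|^{1-\kappa'}. \tag{2.2}$$

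Let $\mathfrak m$ be the law of $y_\omega$ for independent uniform digits. By (2.1), a $d_{\mathbb G}$-ball of radius $\varrho$ has mass at most $C\varrho^{\mathcal Q-\varepsilon}$. For $y$ in the support of $\mathfrak m$ and bounded $\varrho,R$ with $\varrho\le CR$, consider
$$\{y':\ d_{\mathbb G}(y,y')\le R,\ |y-y'|\le\varrho\}.$$
Translating by $y^{-1}$ shows that its $\varrho$-neighbourhood for $d_{\mathbb G}$ has volume at most $C\varrho^k\min(\varrho,R^k)\le C\varrho^{k+1-1/k}R$. The set is thus covered by $C\varrho^{k+1-1/k-\mathcal Q}R$ balls of radius $\varrho$, and has mass at most $C\varrho^{k+1-1/k-\varepsilon}R$.

Summing over dyadic $\varrho$ and $R$, the integral of (2.2) in $\omega,\omega'$ is at most
$$C\sum_\varrho(1+|\log\varrho|)\,\varrho^{k+2-1/k-\varepsilon-\kappa'}<\infty .$$
For almost every choice of the $r_i$, the set $K$ therefore carries a measure of finite $\kappa'$-energy. This gives (3). ∎

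## 3. Counterexamples

Our system writes a point of $K$ digit by digit, at decreasing scales. Meanwhile $r$ increases at unit speed, minus a penalty for leaving the prescribed paths. A deviation of size $\varepsilon$ will cost at least a multiple of $\varepsilon^3$. It will move the written point away from $K$ only by a much higher power of $\varepsilon$.

The difficulty is that a polynomial cannot single out infinitely many admissible scales. We overcome it by counting. At scale $\mu$, the trajectory winds about $1/\mu$ times around a small square. The size of the next digit is computed from the number of turns, an integer that small errors cannot change.

Given $n$ and $\kappa$ as in Theorem 1, put
$$k=n-15,\qquad \kappa'=\kappa-13,\qquad N=26k,\qquad L=1000N.$$
Choose $M\ge5LN$, and then $D,\gamma,K$, according to Lemma 3. Finally set
$$A=2N+D+\deg\gamma+5,\qquad \lambda=2^{-1/A}.$$
Let $\chi$ be the polynomial with $\chi(0)=0$, $\chi(1)=1$ and $\chi'(x)$ proportional to $x^N(1-x)^N$. Let $\mathsf T$ be the Taylor polynomial of $x^{-M}$ at $x=1$ of degree $N-1$.

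We use variables $\xi=(\varphi,s,a,\sigma,p,q,b)\in\mathbb R^7$. Here $s$ is the scale, $a$ stores the next scale, and $\varphi$ unlocks $s$. The variable $\sigma$ selects the digit, and $b$ counts the turns of $(p,q)$. We abbreviate
$$\mu=s^A,\quad h=\mu^{200},\quad P=\frac ph,\quad Q=\frac qh,\quad \alpha=\frac{a/s-\lambda}{1-\lambda},\quad \beta=\frac\sigma s,\quad \Pi=\prod_{i=1}^D(\sigma-is).$$
Define a scalar one-form and an $\mathbb R^3$-valued one-form by
$$\theta_b=\mu^L\chi(P)\,d\big(\chi(Q)\big),\qquad \theta_z=R\,\chi(\alpha)\,d\big(\gamma(\beta)\big),\qquad\text{where } R=\mu^M\,\mathsf T(b\mu^{1-L}).$$
Apart from the leading powers of $\mu$, their denominators divide $\mu^{800N+401}$ and $\mu^{LN}$ respectively. So $R,\theta_b,\theta_z$ are polynomial. Moreover,
$$p^N \text{ divides } \theta_b,\qquad \sigma^N\mu^{M-LN}\text{ divides }\theta_z. \tag{3.1}$$
The prescribed paths will lie in the zero set of the polynomial map
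$$F=\Big(\varphi p,\ \varphi q,\ \varphi b,\ \varphi\sigma,\ \sigma p,\ \sigma q,\ \sigma(b-\mu^{L-1}),\ p(p-h)q(q-h),\ (a-s)(a-\lambda s)\sigma\Pi\Big).$$

**Example 4 (Twenty-two fields).** Set
$$V_0=\partial_\varphi+\varphi^N(\partial_s+\partial_a),\qquad V_1=-\partial_a,\qquad V_2=-\varphi^N\partial_s,$$
and let $V_3,\dots,V_{10}$ be the fields $\pm\partial_\varphi,\pm\partial_\sigma,\pm\partial_p,\pm\partial_q$. Add three variables $c_1,c_2,w$, and define the penalties
$$e_0=|F|^2+c_2^2,\qquad e_1=|F|^2+\Pi^2,\qquad e_i=|F|^2\quad(2\le i\le10).$$
On $\mathbb R^{10}\times\mathbb H$, with coordinates $(\xi,c_1,c_2,w,y,r)$, let
$$X_i=V_i+\theta_b(V_i)\,\partial_b+\partial_c+Y(\theta_z(V_i))+\big(1-e_i-w^2-V_i(s^2)\big)\partial_r,\qquad0\le i\le10,$$
where $c=c_1$ for $i=0$ and $c=c_2$ otherwise. Let $X_{11}=\partial_w+\partial_r$. Let $X_{12},\dots,X_{20}$ be the fields $w^N\partial_x+\partial_r$, as $x$ runs through the nine coordinates $(\xi,c_1,c_2)$. Let $X_{21}=\partial_r$. No coefficient depends on $r$.

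For an integer $J\ge1$, put $K_J=\delta_{J^{-M}}K$, and define $\ell_J>0$ by $\ell_J^{N+1}/(N+1)=J^{-1/A}$. Fix $\varepsilon_J\in(0,\ell_J)$ so small that
$$|\ell-\ell_J|<\varepsilon_J\quad\Longrightarrow\quad\Big|\Big(\frac{\ell^{N+1}}{N+1}\Big)^{-A}-J\Big|\le\frac14. \tag{3.2}$$
Let $O_J=\{|c_1-\ell_J|+|w|<\varepsilon_J\}\subset\mathbb R^{10}$.

**Lemma 5.** *For every $\varepsilon>0$ there are $J$ and a nonempty open set $\Omega\subset O_J$ with the following property. For $x\in\Omega$ and $(y,r)\in K_J$, a countable concatenation of forward arcs of the $X_i$ joins $0$ to $(x,y,r+\sum_l\tau_l)$. Its durations $\tau_l$ satisfy $\sum_l\tau_l^{1/173}<\varepsilon$.*

*Proof.* Let $\omega$ be the digits of the given point of $K_J$. Follow $X_0$ for time $\ell_J$, then bring $\varphi$ back to $0$. Now $s=a=J^{-1/A}$ and the other components of $\xi$ vanish. For $j=0,1,\dots$ perform the following cycle, at whose start $a=s$ and $1/\mu=2^jJ$.

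1. Move $(p,q)$ counterclockwise $1/\mu$ times around the boundary of $[0,h]^2$. Each turn adds $\mu^L$ to $b$, so $b$ becomes $\mu^{L-1}$ and $R=\mu^M$.
2. Raise $\sigma$ to $\omega_js$. The term $Y(\theta_z)$ multiplies $z$ on the right by $\delta_{\mu^M}\Gamma(\omega_j)$, where $\mu^M=J^{-M}\rho^j$.
3. Lower $a$ to $\lambda s$. During this move $\Pi=0$.
4. Lower $\sigma$ to $0$. During this move $\chi(\alpha)=0$.
5. Make $1/\mu$ clockwise turns, which return $b$ to $0$.
6. Raise $\varphi$ to $s^{1/(N+1)}$, use $X_2$ to lower $s$ to $a$, and return $\varphi$ to $0$.

The penalty $e_i$ vanishes whenever $X_i$ is used, and $\theta_z$ contributes only in move 2. In the limit $\xi=0$, so the terms $V_i(s^2)$ integrate to zero. The $\mathbb H$-component is therefore $(y,r+\text{elapsed time})$.

A cycle consists of $8/\mu$ arcs of duration $\mu^{200}$ and six arcs of duration at most $Ds^{1/(N+1)}$. Hence $\sum\tau_l^{1/173}\to0$ as $J\to\infty$, uniformly in $\omega$.

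At $\xi=0$, $w=0$, the field $X_2$ equals $\partial_{c_2}+\partial_r$. Use it to raise $c_2$ to the supremum over $\omega$ of its values, which tends to $0$ as $J\to\infty$. Finally follow $X_{11},\dots,X_{20}$, in this order, for arbitrary small positive times. The points $x$ obtained in this way form the required set $\Omega$. ∎

**Example 6 (Two fields).** Add variables $\zeta=(\zeta_0,\zeta_1,\zeta_2)$, for a total dimension of $3+10+(k+2)=n$. Put
$$Z_+=\partial_{\zeta_0},\qquad Z_-=-\partial_{\zeta_0}+2\zeta_0\partial_{\zeta_1}+4\zeta_0^3\partial_{\zeta_2},\qquad W_i=\zeta_1^2\prod_{\substack{0\le j\le21\\ j\ne i}}\big(\zeta_2-(j+2)\zeta_1^2\big)^2,$$
and define
$$X_-=Z_-+\partial_r,\qquad X_+=Z_++\partial_r+\sum_{i=0}^{20}W_i(\zeta)\,(X_i-\partial_r).$$

For $0\le i\le21$ choose $\vartheta_i\in(0,1)$ with $(1+\vartheta_i^2)/(1-\vartheta_i^2)=i+2$. The *loop of type $i$ and size $\varrho>0$* starts at $\zeta=0$ and follows $X_+,X_-,X_+,X_-,X_+$, with $\zeta_0$ moving as
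$$0\to\varrho\to-\vartheta_i\varrho\to\vartheta_i\varrho\to-\varrho\to0.$$
Since $Z_-$ preserves $\zeta_1+\zeta_0^2$ and $\zeta_2+\zeta_0^4$, the loop ends at $\zeta=0$. It lasts $4(1+\vartheta_i)\varrho$.

On the first and last arcs all the $W_j$ vanish. On the middle arc, $\zeta_1=(1-\vartheta_i^2)\varrho^2$ and $\zeta_2=(i+2)\zeta_1^2$. Only $W_i$ is nonzero there, and it is a positive multiple of $\varrho^{172}$. Therefore:

(∗) *The loop applies the flow of $X_i-\partial_r$ for a time $C_i\varrho^{173}$, where $C_i>0$, and adds its own duration to $r$.*

**Lemma 7.** *The fields $X_\pm$ are triangular. They are linearly independent and bracket generating at every point.*

*Proof.* They are triangular in the order $\zeta,w,c_1,c_2,\xi,y,r$.

In view of the $\zeta_0$-components, linear dependence at a point means $X_++X_-=0$ there. Since $N$ is even, the $c_1$- and $c_2$-components then force $W_i=0$ for $i\le10$. The $r$-component of $X_++X_-$ is then $2$, a contradiction.

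For analytic fields, the tangent space to an orbit is spanned by the brackets (Nagano's theorem, see [3, Chapter 5]). So it suffices to show that there is only one orbit. The fields $Z_\pm$ are bracket generating on $\mathbb R^3$, so every orbit meets $\{\zeta=0\}$. On this slice, loops and their inverses realize all the flows of $X_0,\dots,X_{21}$.

The flows of $X_{11},\dots,X_{21}$ act transitively on each set $\{y=\text{const}\}$. Hence an orbit of the $X_i$ is invariant under translations in all variables except $y$. At $s=a=b=1$, the field $X_i$ with $V_i=\partial_\sigma$ has $y$-component $\gamma_1'(\sigma)E_0+\gamma_2'(\sigma)E_1$. By Lemma 3(1), $E_0$ and $E_1$ are then tangent to the orbit, and so are their brackets. All orbits of the $X_i$ are thus open, so there is only one. ∎

## 4. Proof of the main results

Theorem 1 needs two auxiliary results. In both, constants depend only on the parameters of Section 3, and **not on $J$**. The first says that a trajectory which nearly obeys the rules writes a point very close to $K_J$.

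**Proposition 8.** *Let $\varepsilon>0$, $J\ge1$ and $0\le T-t_0\le1$. Let $\xi:[t_0,T]\to[-1,1]^7$ have $1$-Lipschitz components, and assume:*

- (a) *$\dot b=\theta_b(\dot\xi)$ and $|\dot s|\le\varphi^N$;*
- (b) *$|F(\xi)|\le\varepsilon$ at all times;*
- (c) *$\int(\dot s^++\dot a^++|\Pi\dot a|)\,dt\le\varepsilon$;*
- (d) *at time $t_0$ we have $|s-s_0|,|a-s_0|,|\sigma|,|p|,|q|\le\varepsilon$ and $|b|\le\varepsilon^N$, for some $s_0>0$ with $|s_0^{-A}-J|\le\frac14$;*
- (e) *$|s(T)|\le\varepsilon$.*

*Then the lift $z$ of $v=\theta_z(\dot\xi)$ satisfies $\operatorname{dist}(z(T),K_J)\le C\varepsilon^{(N-1)/4}$.*

*Proof.* Since $v$ is bounded and $0\in K_J$, we may assume that $\varepsilon$ is small. Put
$$\eta=\varepsilon^{1/4},\qquad\nu=\eta^{-1/(4L)}.$$
Thus $C\eta\nu^i$ is small whenever $i<4L$. We must prove the bound $C\eta^{N-1}$.

Let $t_*$ be the first time at which $s\le\nu^{-1/A}$, which exists by (e). By (c) and (e), $|s|\le2\nu^{-1/A}$ on $[t_*,T]$. Then (3.1) gives
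$$|z(T)-z(t_*)|\le C\nu^{LN-M}\le C\eta^N.$$
It remains to treat $z(t_*)$, and we may assume $t_*>t_0$. From now on we work on $[t_0,t_*]$, where $s^{-i}\le\nu$ for $0\le i\le A$.

Call a number *near* a set if its distance from the set is at most $\eta$. Dividing the last two components of $F$ by $h^4$ and $s^{D+3}$ shows that at all times:

- $P$ or $Q$ is near $\{0,1\}$;
- $\alpha$ is near $\{0,1\}$ or $\beta$ is near $\{0,\dots,D\}$.

At time $t_0$, the numbers $P,Q,\beta$ are near $0$ and $\alpha$ is near $1$.

Choose a smooth $\pi:\mathbb R\to\mathbb R$ with $0\le\pi'\le3$, equal to $i$ on $[i-\eta,i+\eta]$ for $i=0,\dots,D$, and equal to the identity outside the intervals $(i-2\eta,i+2\eta)$. Set $\tilde\gamma=\gamma\circ\pi$. Define $\tilde\chi$ in the same way, using only $i=0,1$. Then
$$|\tilde\chi-\chi|+|\tilde\chi'-\chi'|+|\tilde\gamma'-\gamma'|\le C\eta^N. \tag{4.1}$$

*Step 1: $b$ counts turns.* Let
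$$\Theta(t)=\int_{t_0}^t\tilde\chi(P)\,d\big(\tilde\chi(Q)\big).$$
The plane curve $(\tilde\chi(P),\tilde\chi(Q))$ starts at the origin and lies on the four lines containing the sides of the unit square. When $P$ and $Q$ are both near $0$, the curve is closed. At such times $\Theta$ is its winding number around the square, hence an integer.

We claim that $G=b-\mu^L\Theta$ satisfies
$$|G|\le C\eta^N\nu^L. \tag{4.2}$$
We have $|P|,|Q|\le\nu^{200}$ and $|\dot Q|\le C\nu^{201}$. So $|\Theta|\le C\nu^L$, and (4.1) gives
$$|\dot G|\le C\eta^N\nu^L+C|\Theta|\,|\dot s|.$$
If $|\varphi|\le\eta$, the last term is at most $C\eta^N\nu^L$ by (a). If $|\varphi|>\eta$, then $|p|,|q|,|b|\le\eta^3$ by (b). In that case $\Theta$ is an integer of modulus at most $\nu^L(\eta^3+|G|)$, so $\Theta=0$ as long as $|G|\le\eta^3$. Thus (4.2) holds as long as $|G|\le\eta^3$. Since $C\eta^N\nu^L<\eta^3$, it holds throughout by continuity.

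*Step 2: rounding.* Suppose $|\beta|>\eta$. Then $|\sigma|\ge\eta/\nu$, and (b) gives $|\varphi|,|p|,|q|,|b-\mu^{L-1}|\le\eta^3\nu$. Together with (4.2), this yields
$$|\dot s|\le\eta^N,\qquad\Theta\in\mathbb Z,\qquad|b\mu^{1-L}-\mu\Theta|\le C\eta^N\nu^{2L},\qquad|\mu\Theta-1|\le\eta. \tag{4.3}$$
Since $\mathsf T(x)=x^{-M}+O(|x-1|^N)$ near $1$, we obtain
$$R=\mu^M(\mu\Theta)^{-M}+O(\eta^N\nu^{2L})=\Theta^{-M}+O(\eta^N\nu^{2L}).$$
The uncertain scale $\mu$ has cancelled.

Define $\tilde v=\Theta^{-M}\tilde\chi(\alpha)\frac d{dt}\tilde\gamma(\beta)$ when $|\beta|>\eta$, and $\tilde v=0$ otherwise. We have $|\alpha|,|\beta|\le C/s$ and $|\dot\beta|\le C/s^2$. By the choice of $A$,
$$(1+|\chi(\alpha)|)(1+|\gamma'(\beta)|)\,|\dot\beta|\le C\nu.$$
Also, $R$ is bounded. Hence (4.1) gives $|v-\tilde v|\le C\eta^N\nu^{2L+1}\le C\eta^{N-1}$. It now suffices to prove the estimate for $\tilde z(t_*)$, where $\tilde z$ is the lift of $\tilde v$.

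*Step 3: the order of the moves.* Let $t_j'$ be the first time after $t_j$ with $\alpha=\frac13$. Let $t_{j+1}$ be the first time after $t_j'$ with $\alpha=\frac23$. This splits $[t_0,t_*]$ into finitely many *on-intervals* $[t_j,t_j']$, where $\alpha\ge\frac13$, and *off-intervals* $[t_j',t_{j+1}]$, where $\alpha\le\frac23$. The last interval is cut at $t_*$.

While $\alpha$ crosses $[\frac13,\frac23]$, the number $\beta$ stays near a single $i\in\{0,\dots,D\}$. During the crossing, $a/s$ lies in $(0,1)$ and changes by $(1-\lambda)/3$. Since $|\Pi|\ge s^D/4$ when $\beta\le\frac34$, assumption (c) gives
$$\int_{\{\beta\le3/4\}}|\dot a|\le C\varepsilon\nu. \tag{4.4}$$

If $i=0$, we use $\frac d{dt}(a/s)\ge-\nu(|\dot a|+\dot s^+)$. By (4.4) and (c), the crossing cannot be downward. If $i\ge1$, we use $\frac d{dt}(a/s)\le\nu(\dot a^++|\dot s|)$. By (c) and (4.3), the crossing cannot be upward. Consequently
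$$\beta(t_j)\text{ is near }0,\qquad\beta(t_j')\text{ is near some }\omega_j\in\{1,\dots,D\}. \tag{4.5}$$

Call a time *active* if $\beta$ is not near $\{0,\dots,D\}$. At all other times $\tilde v=0$. At an active time of an on-interval, $\alpha$ is near $1$, so $\tilde\chi(\alpha)=1$ and $|a-s|\le\eta$. At an active time of an off-interval, $\alpha$ is near $0$, so $\tilde v=0$ and $|a-\lambda s|\le\eta$.

*Step 4: the number of turns doubles.* Let $\psi=\psi(\beta)$ equal $1$ for $\beta\le\frac14$, equal $0$ for $\beta\ge\frac34$, and be affine in between. Put
$$\Lambda=\psi a+(1-\psi)s,\qquad\Lambda'=\psi a+(1-\psi)\lambda s.$$
The derivative $\frac d{dt}\psi(\beta)$ is $O(\nu)$ and vanishes outside active times. Use this with (4.3), (4.4) and the end of Step 3. The total variation of $\Lambda$ over all on-intervals, plus that of $\Lambda'$ over all off-intervals, is then at most $C\eta\nu$.

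By (4.5), $\Lambda'=\lambda\Lambda$ at $t_j'$ and $\Lambda=\Lambda'$ at $t_{j+1}$. Also $|\Lambda(t_0)-s_0|\le\varepsilon$. So $|s-\lambda^js_0|\le C\eta\nu$ at the active times of the $j$-th on-interval. Taking the power $-A$ and using (4.3), at these times we have
$$|\Theta-2^js_0^{-A}|\le C\eta\nu^3,\qquad2^j\le C\nu.$$

For $j=0$, assumption (d) forces the integer $\Theta$ to equal $J$. If $t_0'$ exists, the first on-interval contains an active time by (4.5), and therefore $|s_0^{-A}-J|\le C\eta\nu^3$. For $j\ge1$ this gives $|\Theta-2^jJ|\le C\eta\nu^4<1$. Hence $\Theta=2^jJ$ at all active times of the $j$-th on-interval.

*Step 5: conclusion.* On the $j$-th on-interval we now have $\tilde v=J^{-M}\rho^j\frac d{dt}\tilde\gamma(\beta)$. If the interval is complete, it multiplies $\tilde z$ on the right by $\delta_{J^{-M}\rho^j}\Gamma(\omega_j)$. The resulting finite products belong to $K_J$, because $\Gamma(0)=\Gamma(1)=0$.

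Thus $\tilde z(t_*)\in K_J$, unless $t_*$ is an active time of an on-interval. In that case there is one more factor, $\delta_{\Theta^{-M}}\Gamma(\pi(\beta(t_*)))$. Here $\Theta\ge\nu/2$ by (4.3), because $\mu(t_*)=1/\nu$. The factor is therefore at distance at most $C\nu^{1-M}\le C\eta^N$ from $0$. ∎

The second auxiliary result shows that the trajectories of Lemma 5 are optimal, even when backward motion is allowed.

**Proposition 9.** *There is $T_0>0$ with the following property. Let $T\le T_0$, $J\ge1$ and $(y,r_y)\in K_J$. Suppose that a trajectory of $\sum_{i=0}^{21}u_iX_i$, with $\sum|u_i|\le1$, joins $0$ to $(x,y,r)$ in time $T$, where $x\in O_J$. Then $r\le r_y+T$.*

*Proof.* For small $T_0$, all trajectories stay so close to $0$ that $e_i+w^2\le\frac12$ and the components of $\xi$ are $1$-Lipschitz. Set
$$U=\sum_{i\le10}|u_i|,\qquad\mathcal B=\int_0^T\sum_{i\le21}u_i^-\,dt,\qquad\hat w(t)=\max_{[0,t]}|w|.$$
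The total decrease of $w$ is at most $\mathcal B$, so $\hat w\le|w|+\mathcal B$. Also $\hat w,\mathcal B\le T$.

A bar will refer to the trajectory obtained by replacing $u_i$ with $0$ for $i>10$. By Grönwall's inequality,
$$|(\xi,c_1,c_2)-(\bar\xi,\bar c_1,\bar c_2)|\le C\hat w^N. \tag{4.6}$$
Let $z$ and $\bar z$ be the lifts of $\sum_{i\le10}u_i\theta_z(V_i)$, evaluated along $\xi$ and $\bar\xi$ respectively. By the definition of the fields, $z(T)=(y,\,r-T+\Delta)$, where
$$\Delta=T-\int\sum_{i\le21}u_i+\int\sum_{i\le10}u_i\big(e_i+w^2+V_i(s^2)\big).$$
Introduce the total penalty
$$\mathcal E=\mathcal B+\bar s(T)^2+\int\sum_{i\le10}|u_i|\,(\bar e_i+\hat w^2),$$
which satisfies $\mathcal E\le CT$. We will show that
$$d(z(T),K_J)\le\mathcal E/4\le\Delta. \tag{4.7}$$
This suffices. Indeed, if $(y',r')\in K_J$ is closest to $z(T)$, Lemma 3(2) gives
$$r-T+\Delta-r_y\le|r-T+\Delta-r'|+d_{\mathbb G}(y',y)\le\Delta.$$

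*The second inequality in (4.7).* We have $T-\int\sum u_i\ge2\mathcal B$ and $u_i(e_i+w^2)\ge|u_i|(e_i+w^2)-u_i^-$. Along $\bar\xi$, the sum $\sum u_iV_i(s^2)$ is the derivative of $\bar s^2$. Hence, by (4.6),
$$\Delta\ge\mathcal B+\bar s(T)^2+\int\sum_{i\le10}|u_i|(\bar e_i+w^2)-C\int U\hat w^N.$$
Now $w^2\ge\frac12\hat w^2-\mathcal B^2$ and $\hat w^N\le T\hat w^2$. So $\Delta\ge\mathcal E/4$ for small $T_0$.

*The first inequality in (4.7).* Fix $\tau\le1$ with $\tau^3>\mathcal E$. Let $t_0$ be the first time at which $\int_0^{t_0}\sum_{i=1}^{10}|u_i|=3\tau$, or $t_0=T$ if there is none. We check the hypotheses of Proposition 8 for $\bar\xi$ on $[t_0,T]$, with $\varepsilon=C\tau$.

Conditions (a) and (e) are immediate. Condition (b) follows from $F(0)=0$ and $\frac d{dt}|F(\bar\xi)|^3\le C|F(\bar\xi)|^2U$.

For $t>t_0$ we have $\bar c_2\ge3\tau-2\mathcal B\ge\tau$. The term $c_2^2$ in $e_0$ then gives $\int_{t_0}^T|u_0|\le\tau$. The term $\Pi^2$ in $e_1$ and the Cauchy–Schwarz inequality give $\int|\bar\Pi u_1|\le\tau$. Since $\dot{\bar s}=\bar\varphi^N(u_0-u_2)$ and $\dot{\bar a}=\bar\varphi^Nu_0-u_1$, condition (c) follows.

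On $[0,t_0]$ we have $|\bar\sigma|,|\bar p|,|\bar q|,|\bar\varphi-\bar c_1|\le3\tau$. Since $\dot{\bar c}_1=u_0$, both $\bar s$ and $\bar a$ equal $\bar c_1^{N+1}/(N+1)+O(\tau)$ there. By (3.1), $|\bar b|,|\bar z|\le C\tau^N$ on the same interval. Finally,
$$|\bar c_1(t_0)-c_1(T)|\le\tau+\hat w(T)\le|w(T)|+2\tau.$$
As $x\in O_J$, the number $\bar c_1(t_0)$ is within $2\tau$ of some $\ell$ with $|\ell-\ell_J|<\varepsilon_J$. By (3.2), condition (d) holds.

Proposition 8 and the bound on $\bar z(t_0)$ give $\operatorname{dist}(\bar z(T),K_J)\le C\tau^{(N-1)/4}$. Since $N-1\ge24k$, we get
$$d(\bar z(T),K_J)\le C\tau^6.$$

It remains to compare $z$ and $\bar z$. Let $t_1$ be the last time with $\hat w\le\tau$. Up to $t_1$ their controls differ by at most $C\tau^N$, so $d(z(t_1),\bar z(t_1))\le C\tau^{N/k}\le C\tau^6$. After $t_1$ we have $\int_{t_1}^TU\le\tau$, hence $|\bar s|\le2\tau$. By (3.1), the control of $\bar z$ is at most $C\tau^N$ there. By (4.6), that of $z$ is at most $C\tau^N+CU\hat w^N$. Altogether,
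$$d(z(T),K_J)\le C\tau^6+CT\mathcal E.$$
Letting $\tau^3\downarrow\mathcal E$ gives the bound $C\mathcal E^2+CT\mathcal E$. This is at most $\mathcal E/4$ for small $T_0$. ∎

*Proof of Theorem 1.* Decrease $T_0$ so that $\sum_iW_i\le1$ up to time $T_0$ along every trajectory from $0$ of
$$\dot x=u_+X_++u_-X_-,\qquad|u_+|+|u_-|\le1. \tag{4.8}$$
On forgetting $\zeta$, such a trajectory becomes a trajectory of the $X_i$, with controls
$$u_i=u_+W_i\quad(i\le20),\qquad u_{21}=u_-+u_+\Big(1-\sum_{i\le20}W_i\Big).$$
These satisfy $\sum|u_i|\le1$, so Proposition 9 applies.

Fix $T\in(0,T_0]$ and put $\vartheta=\vartheta_{21}$. Starting at $\zeta=0$, follow $X_+,X_-,X_+,X_-$, with $\zeta_0$ moving as $0\to\varrho\to-\vartheta\varrho\to\varrho'\to\varrho''$. Here $0<\varrho''<\varrho'<\varrho$. On both arcs of $X_+$ the functions $W_0,\dots,W_{20}$ vanish. So only $\zeta$ and $r$ change, the latter at unit speed. The final value of $\zeta$ is
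$$\big(\varrho'',\ (1-\vartheta^2)\varrho^2+\varrho'^2-\varrho''^2,\ (1-\vartheta^4)\varrho^4+\varrho'^4-\varrho''^4\big),$$
and its Jacobian is nonzero. These *final moves* therefore reach a nonempty open set $\Omega'\subset\mathbb R^3$ in time less than $T/2$.

Take $J$ and $\Omega$ from Lemma 5, and replace each arc there by a loop according to (∗). If $\varepsilon$ in that lemma is small, the total time is less than $T/2$. Append a loop of type $21$ and a final move, choosing the size of the loop so that the total time is exactly $T$. Following only $X_+$ and $X_-$ forward, we reach every point of
$$\Sigma_T=\Omega'\times\Omega\times\{(y,r_y+T):\ (y,r_y)\in K_J\}.$$
This set has dimension at least $13+\kappa'=\kappa$.

By Proposition 9, if a point of $\Sigma_T$ is translated by any positive amount in the $r$ direction, it is not reached by (4.8) at time $T$. Hence $\Sigma_T$ lies in the boundary of every set that contains it and is contained in the attainable set of (4.8) at time $T$. The minimum time for (4.8) is continuous by the Rashevsky–Chow theorem, so it equals $T$ on $\Sigma_T$.

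Define $f,g$ by $f\pm g=T_0X_\pm$ and take $T=T_0t$. The three sets in the statement then contain $\Sigma_T$. Lemma 7 gives the remaining properties. ∎

We turn to Theorem 2, for which $X_1,\dots,X_m$ are again arbitrary smooth bracket generating fields.

**Lemma 10.** *Outside countably many smooth hypersurfaces, the brackets of length at most $n-1$ span $\mathbb R^n$.*

*Proof.* Remove the hypersurfaces $\{\phi=0,\ d\phi\ne0\}$, where $\phi$ runs through all partial derivatives, of any order $\geq 0$, of all minors of matrices of brackets. At a remaining point $x$, every such minor that vanishes is flat.

Let $\mathcal D^j$ be the span at $x$ of the brackets of length at most $j$, and choose a basis among these brackets. Let $\mathcal M$ be the module of germs generated by this basis and by the fields that are flat at $x$.

If $\mathcal D^{j+1}=\mathcal D^j$, Cramer's rule puts all brackets of length at most $j+1$ in $\mathcal M$. Then $\mathcal M$ is stable under bracketing with the $X_i$, so $\mathcal D^j=\mathbb R^n$. If $\dim\mathcal D^1\le1$, the module for $j=1$ contains the $X_i$ and is a Lie algebra, which is impossible. Thus $\dim\mathcal D^j\ge\min(j+1,n)$. ∎

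*Proof of Theorem 2.* Put $k=n-1$. By Lemma 10, it suffices to work in countably many balls $W$, near whose closure some brackets $B_1,\dots,B_n$ of lengths $k_j\le k$ form a frame. All estimates below are uniform near $\overline W$.

Let $\mathbb F$ be the free nilpotent group of step $k$ on $m$ generators, inside the truncated tensor algebra. The *signature* of a control is the element of $\mathbb F$ whose coordinates $g_I$ are its iterated integrals. For $g\in\mathbb F$ and small $\tau>0$, set
$$x\cdot_\tau g=x+\sum_{1\le|I|\le k}\tau^{|I|}g_I\,(X_I\,\mathrm{id})(x).$$
Take a bounded control on $[0,1]$ with signature $g$, and run it on $[0,\tau]$ instead. By the Volterra expansion [3, Chapter 2], it steers $x$ to $x\cdot_\tau g+O(\tau^{k+1})$. For bounded $g,g'$ it follows that
$$(x\cdot_\tau g)\cdot_\tau g'=x\cdot_\tau(gg')+O(\tau^{k+1}).$$
Moreover, $x\mapsto x\cdot_\tau g$ is $O(\tau)$-close to the identity in $C^1$.

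*Interior balls.* Krener's construction [11] in $\mathbb F$ gives an open set of signatures, realized by admissible controls that depend continuously on the signature. Let $\mathcal U$ be a nonempty relatively compact open subset of it. For $g\in\mathcal U$ and $v$ in a fixed small ball of $\mathbb R^n$, take the control with signature $g\exp(\sum_jv_j\tau^{k-k_j}B_j)$. In time $\tau$ it steers $x$ to
$$x\cdot_\tau g+\tau^k\sum_jv_jB_j(x)+O(\tau^{k+1}).$$
By Brouwer's theorem, there is $c>0$ such that, for small $\tau$,
$$B(x\cdot_\tau g,\,c\tau^k)\subset\{x\}^\tau\qquad\text{for all }g\in\mathcal U. \tag{4.9}$$

*Negligibility.* Let $\Sigma=W\cap\partial(S^t)$, $x\in\Sigma$ and $\tau<t$. Approximate $x$ by a point of $S^t$, and go back a time $\tau$ along its trajectory. This gives $x=x'\cdot_\tau g'+O(\tau^{k+1})$, with $x'\in S^{t-\tau}$ and $g'$ in a fixed compact set.

By (4.9), $x\cdot_\tau g$ is interior to $S^t$ for all $g\in g'^{-1}\mathcal U$. These translates of $\mathcal U$ have the same Haar measure $|\mathcal U|$ and lie in a fixed compact set $\mathcal K$. Fubini's theorem gives
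$$|\mathcal U|\,\mathscr L^n(\Sigma)\le\int_{\mathcal K}\mathscr L^n\{x\in\Sigma:\ x\cdot_\tau g\notin\Sigma\}\,dg.$$
The maps $x\mapsto x\cdot_\tau g$ tend to the identity in $C^1$, so the right side tends to $0$ with $\tau$. Thus $\mathscr L^n(\Sigma)=0$.

*Dimension.* Fix $g\in\mathcal U$ and let $\Phi_\tau(x)=x\cdot_\tau g$. Let $\Psi_\tau$ be the analogous map for the fields $-X_i$. Write $I_t$ for the interior of $S^t$, and $\mathcal N$ for the $c\tau^k/4$-neighbourhood of $\partial(S^t)$. We claim that, near $\overline W$,
$$\mathbf 1_{\mathcal N}\le\mathbf 1_{I_{t+\tau}}\circ\Phi_\tau-\mathbf 1_{I_{t-\tau}}\circ\Psi_\tau.$$
If $\Psi_\tau(x)\in I_{t-\tau}$, then (4.9) gives $x\in S^t$ and $\Phi_\tau(x)\in I_{t+\tau}$. So the right side is nonnegative. If $x\in\mathcal N$, there are points of $S^t$ and of its complement within $c\tau^k/3$ of $x$. Applying (4.9) forward at the first and backward at the second gives $\Phi_\tau(x)\in I_{t+\tau}$ and $\Psi_\tau(x)\notin S^{t-\tau}$. This proves the claim.

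Integrate against a smooth cutoff $\phi\ge0$ equal to $1$ near $\overline W$, and change variables. With $V(t)=\int_{I_t}\phi$, we obtain
$$\int_{\mathcal N}\phi\le V(t+\tau)-V(t-\tau)+C\tau.$$
Since $V$ is monotone, the right side is $O(\tau)$ for almost every $t$. It is also $O(\tau)$ for $t=\infty$. For these $t$, the upper Minkowski dimension of $\Sigma$ is at most $n-1/k$. ∎

We end with two consequences of the construction.

**Corollary 11.** *For $n\ge18$ and $\kappa<n-\frac1{n-16}$, there are two bracket generating polynomial fields on $\mathbb R^n$ for which $\dim_H\partial(\{0\}^\infty)\ge\kappa$.*

*Proof.* Apply the construction to $n-1$ and $\kappa-1$, add a variable $\tau$, and take the fields $X_\pm+\partial_\tau$. The choices of $J,\Omega,\Omega'$ made for $T_0/2$ serve for all $T\in[T_0/2,T_0]$. So the boundary contains the union of the sets $\Sigma_T\times\{T\}$ over these $T$, which has dimension at least $\kappa$.

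For the bracket condition, use $r-\tau$ in place of $r$. Loops of types $11,\dots,21$ and their inverses move freely all the variables of the slice $\{\zeta=0\}$ except $y$ and $r-\tau$. A loop of type $2$ at $\xi=0$, $w=1$ changes $r-\tau$ and not $y$. We conclude as in Lemma 7. ∎

**Corollary 12.** *For every $\varepsilon>0$ there are a Carnot group of rank two, with its $\ell^1$ sub-Finsler distance $d$, and a closed connected subgroup $H$ with the following property. For all $t\in(0,1]$, the set $\{g:\ d(H,g)=t\}$ has Euclidean Hausdorff codimension less than $\varepsilon$.*

*Proof.* Apply Theorem 1 with $n-\kappa<\varepsilon$. Complete fields generating a finite dimensional Lie algebra integrate to a group action [18]. So $f\pm g$ define a transitive right action on $\mathbb R^n$ of a free Carnot group of rank two.

The stabilizer $H$ of $0$ is closed, and it is connected because $\mathbb R^n$ is simply connected. The orbit map of $0$ is a submersion. By lifting trajectories, it pulls the distance from $0$ back to the distance from $H$. ∎

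**Remark.** Corollary 12 concerns the distance from a subgroup, so it does not settle the conjecture on spheres in Carnot groups. Our construction also uses the flat side of the control set. It says nothing about sub-Riemannian spheres, nor about polynomial systems in dimension $n\le16$.

## References

1. A. Agrachev, B. Bonnard, M. Chyba, I. Kupka, Sub-Riemannian sphere in Martinet flat case, *ESAIM Control Optim. Calc. Var.* 2 (1997), 377–448.
2. A. Agrachev, J.-P. Gauthier, On the subanalyticity of Carnot–Carathéodory distances, *Ann. Inst. H. Poincaré Anal. Non Linéaire* 18 (2001), 359–382.
3. A. Agrachev, Yu. Sachkov, *Control Theory from the Geometric Viewpoint*, Springer, 2004.
4. Z. Balogh, J. Tyson, B. Warhurst, Sub-Riemannian vs. Euclidean dimension comparison and fractal geometry on Carnot groups, *Adv. Math.* 220 (2009), 560–619.
5. C. Bellettini, E. Le Donne, Sets with constant normal in Carnot groups: properties and examples, *Comment. Math. Helv.* 96 (2021), 149–198.
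6. F. Boarotto, L. Caravenna, F. Rossi, D. Vittone, On the Lebesgue measure of the boundary of the evoluted set, arXiv:2107.06739.
7. E. Breuillard, E. Le Donne, On the rate of convergence to the asymptotic cone for nilpotent groups and subFinsler geometry, arXiv:1204.1613.
8. P. Cannarsa, H. Frankowska, Interior sphere property of attainable sets and time optimal control problems, *ESAIM Control Optim. Calc. Var.* 12 (2006), 350–370.
9. K. Falconer, The Hausdorff dimension of self-affine fractals, *Math. Proc. Cambridge Philos. Soc.* 103 (1988), 339–350.
10. B. Kirchheim, F. Serra Cassano, Rectifiability and parameterization of intrinsic regular surfaces in the Heisenberg group, *Ann. Sc. Norm. Super. Pisa Cl. Sci.* (5) 3 (2004), 871–896.
11. A. Krener, A generalization of Chow's theorem and the bang-bang theorem to nonlinear control problems, *SIAM J. Control* 12 (1974), 43–52.
12. I. Kupka, Counterexample to the Morse–Sard theorem in the case of infinite-dimensional manifolds, *Proc. Amer. Math. Soc.* 16 (1965), 954–957.
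13. E. Le Donne, L. Nalon, Euclidean rectifiability of sub-Finsler spheres in free-Carnot groups of step 2, arXiv:2403.10196.
14. E. Le Donne, S. Nicolussi Golo, Regularity properties of spheres in homogeneous groups, *Trans. Amer. Math. Soc.* 370 (2018), 2057–2084.
15. A. Lerario, L. Rizzi, D. Tiberio, A sub-Riemannian endpoint map with no regular values, arXiv:2609.05991.
16. S. Łojasiewicz Jr., H. Sussmann, Some examples of reachable sets and optimal cost functions that fail to be subanalytic, *SIAM J. Control Optim.* 23 (1985), 584–598.
17. V. Magnani, J. Mirmina, Unrectifiable surfaces with intrinsic regularity in Carnot groups, arXiv:2610.15851.
18. R. Palais, A global formulation of the Lie theory of transformation groups, *Mem. Amer. Math. Soc.* 22 (1957).
19. L. Rizzi, G. Rovelli, Topology and regularity of small sub-Riemannian balls under an index condition, arXiv:2610.38962.
20. B. Wang, I. Zelenko, An equiregular counterexample to the Sard conjecture for sub-Riemannian endpoint maps, arXiv:2610.24080.
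21. M. Zelikin, L. Lokutsievskiy, R. Hildebrand, Typicalness of chaotic fractal behaviour of integral vortexes in Hamiltonian systems with discontinuous right hand side, arXiv:1506.02320.
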